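# Open World Reasoning with Function Symbols: Term Algebras Are Tractable at Every Fixed Quantifier Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaian and Schmolze represent incomplete knowledge of an infinite domain by ψ-forms, which are quantified negative clauses with exceptions. They leave function symbols for future work. We add function symbols, read as free constructors, by way of two general theorems about terms.

First, if terms with at most $V\ge1$ variables each have a common instance, then their most general common instance has at most $2^{V-1}$ variables and is determined by at most $2^V$ of them. Both bounds are attained. Second, the first-order theory of a term algebra, which is non-elementary in general, is decidable in polynomial time at every fixed quantifier rank. This holds for finite signatures and for signatures with infinitely many constants.

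Over infinitely many constants, consider ψ-forms of bounded length with at most $V$ variables in each main clause and each exception clause. Entailment on inputs of size $N$ takes time $N^{O(2^V)}$, and under the Exponential Time Hypothesis the exponent is optimal up to a constant factor. State update is exact and polynomial. Under fixed bounds on variables and quantifier rank, the existence of a polynomial-length plan is NP-complete, with no bound on the terms in the plan.

## 1. Introduction

An agent in an open world cannot list the objects it may meet, but it often knows how their names are built. Consider an agent that manages a file system, where $sub(d,n)$ names the entry $n$ of directory $d$. It is told that

> (a) no file is executable, except possibly those in a directory called *Bin*.

There are infinitely many such directories, so the exception in (a) is itself a term with variables. The agent must keep such knowledge exact as it acts. To avoid needless sensing, it should also be able to answer questions such as

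> (b) for which files is it still unknown whether they are both public and executable?

Babaian and Schmolze [1] solved the function-free version of this representation problem. Their language PSIPLAN has complete entailment and exact update. Both are polynomial when clauses have boundedly many literals and variables and no two literals of a clause unify. They name function symbols as a next step. They also argue, without a formal proof, that polynomial-length planning is NP-complete.

With function symbols, reasoning about exceptions becomes reasoning in the first-order theory of finite terms. We show that this theory is tractable whenever the nesting of quantifiers is bounded. The contributions are the following.

- **A Helly-type theorem for unification** (Theorem 3.1). A most general common instance of any number of terms, with at most $V\ge 1$ variables each, has at most $2^{V-1}$ variables and is determined by $2^V$ of the terms. Both numbers are exact.
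- **A polynomial decision procedure at fixed quantifier rank** (Theorem 3.9). It applies to term algebras with a finite signature or with infinitely many constants. Terms and Boolean structure are unrestricted. For boundedly many free variables it also describes all solutions. The degree of the polynomial is a tower of height linear in the rank. Given a binary function symbol, such a tower is necessary under the Exponential Time Hypothesis, ETH (Theorem 3.11).
- **PSIPLAN with free constructors** (Section 4). Assume infinitely many constants and bounded clause length. The exponent of entailment is $O(2^V)$, and it is $\Omega(2^V)$ under ETH. Update is exact and polynomial. Under fixed bounds on variables and quantifier rank, knowledge goals such as (b) are answered in polynomial time, and polynomial-length planning is NP-complete. Literals of a clause may unify.

### 1.1 Prior Approaches

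The first-order theory of finite terms is decidable [17, 16, 7], but not in elementary time [9, 24]. Later decision and elimination procedures, such as [26, 2], address the unrestricted theory. We know of no earlier polynomial bound at fixed quantifier rank.

Terms with exceptions were studied by Lassez and Marriott [13]. Deciding whether finitely many terms cover all ground terms of a finite signature is coNP-complete in general (see [10]). Lemma 3.6 shows that this problem is polynomial when each term has boundedly many variables.

The entailment procedure of [1] subtracts from the goal the part that one ψ-form entails, and recurses on what is left. Its running time rests on the fact that each proper remainder has fewer variables. This fails as soon as there is a function symbol.

### 1.2 A brief look at the problem

**Example 1.1.** Statement (a) is the ψ-form
$$[\neg Exec(x)\ \text{ except }\ \{x=sub(sub(d,Bin),n)\}].$$
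Its exception has more variables than its main clause. Subtraction can raise the count further. Let
$$\psi_1=[\neg P(x)\text{ except }\{x=f(f(y_1,y_2),z)\}],\qquad \psi_2=[\neg P(x)\text{ except }\{x=f(z,f(y_1,y_2))\}].$$
The clauses of $[\neg P(x)]$ entailed by neither form are the instances of
$$\neg P(f(f(y_1,y_2),f(y_3,y_4))).$$
The recursion has passed from one variable to three, and then to four.

One might expect further ψ-forms, with deeper terms and repeated variables, to push the count arbitrarily high. Theorem 3.1 shows that exceptions with three variables never produce more than four.

Section 2 defines the language. Section 3 develops the calculus and proves the results on term algebras. Section 4 applies them to states of knowledge and planning. Section 5 discusses related work, and Section 6 concludes.

## 2. The language of ψ-forms with function symbols

### 2.1 Definitions and notation

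Constants are function symbols of arity 0. We fix a signature of one of two kinds:

- an **open** signature has infinitely many constants and any other function symbols;
- a **finite** signature has finitely many symbols, including a constant and a symbol of positive arity.

(A finite signature of constants alone gives a fixed finite structure, which is handled by direct evaluation.) The **term algebra** $\mathcal H$ is the set of ground terms, in which distinct terms are distinct objects. Positions in a term are sequences of argument numbers. We write $u|_p$ for the subterm at $p$, and $u[p\leftarrow b]$ for the result of replacing it by $b$.

A **pattern** is a tuple $t$ of terms. It has $v(t)$ distinct variables, and $[t]$ is its set of ground instances. It is **linear** if no variable occurs twice. Patterns are identified up to renaming, and different patterns are renamed apart.

Patterns with a common instance have a most general one [22], their **meet** $t_1\wedge\dots\wedge t_m$. Its instances are exactly their common instances, also in any larger signature. The meet of no patterns is a tuple of distinct variables. A family of patterns is **$V$-bounded** if its members have a common length at most $V$, and at most $V$ variables each. Throughout, $V\ge1$.

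The input size is $N\ge2$. Terms are written out in full, except where we say that they are stored as directed acyclic graphs (dags). On dags, unification and matching take polynomial time and produce results of linear size [19].

### 2.2 ψ-forms as Sets

A **pattern with exceptions** consists of a pattern $t$ and instances $t\sigma_1,\dots,t\sigma_n$. It denotes $[t]-\bigcup_i[t\sigma_i]$. The substitutions may introduce function symbols and new variables. A **description** is a finite list of patterns with exceptions, and denotes their union.

A **ψ-form**
$$\psi=[\neg Q_1\vee\dots\vee\neg Q_k\ \text{ except }\ \{\sigma_1,\dots,\sigma_n\}],\qquad k\ge1,$$
is a pattern with exceptions whose components are atoms. Its **main clause** is $\mathcal M(\psi)=(Q_1,\dots,Q_k)$, and its **exception clauses** are the $\mathcal M(\psi)\sigma_i$. Each tuple $(A_1,\dots,A_k)$ that it denotes gives a ground clause $\neg A_1\vee\dots\vee\neg A_k$ of $\psi$. For the fixed length forms treated by the algorithms of [1], this agrees with the definition there.

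For ψ-forms, $C$ bounds the number of literals, and $V$ bounds the number of variables in each main clause *and each exception clause*. Arities, term sizes and the number of exceptions are unrestricted.

### 2.3 ψ-form Logic

A **world** assigns truth values to the ground atoms over $\mathcal H$. It satisfies a ψ-form if it satisfies all of its clauses. As in [1], the **image** of a set of propositions on $\psi$ is the set of clauses of $\psi$ that it entails. The **e-difference** is the set of remaining clauses.

A **term formula** is a first-order formula whose atomic formulas are equations between terms, interpreted in $\mathcal H$. Its **quantifier rank** is the greatest number of nested quantifiers, each binding one variable.

## 3. Calculus of patterns

We first bound intersections. This gives a polynomial decomposition of $\mathcal H^k$ into cells, which handles the Boolean operations. We then treat projection.

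### 3.1 Intersection

**Theorem 3.1.** *Let $t_1,\dots,t_m$, $m\ge1$, be patterns with at most $V$ variables each that have a common instance. Let $u$ be their meet. Then*

1. *$v(u)\le2^{V-1}$, and*
2. *$u$ is the meet of at most $2^V$ of the $t_i$.*

The proof replaces patterns by vector spaces, on which the number of variables becomes a modular rank function. We regard a tuple as a single term with an extra root symbol.

Let $M$ be the vector space over $\mathbb F_2$ with one basis vector $e_p$ for each position $p$ of $u$. For each distinct subterm $s$ of $u$, let $M_s$ be spanned by the $e_p$ with $u|_p=s$. The $i$-th **shift** is the linear map sending $e_p$ to $e_{pi}$ if $pi$ is a position, and to $0$ otherwise.

A **module** is a subspace $I$ that is closed under shifts and is the direct sum of its components $I_s=I\cap M_s$. Sums and intersections of modules are modules, and are formed componentwise. Let $\operatorname{rad}I$ be the sum of the shifts of $I$, which is again a module. The **rank** of $I$ is
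$$\rho(I)=\dim I-\dim\operatorname{rad}I .$$

Let $ar(s)$ be the number of arguments of $s$. The $i$-th shift is injective on $M_s$ if $i\le ar(s)$, and zero on $M_s$ otherwise. The images for different pairs $(s,i)$ are supported on disjoint sets of positions. Hence $\rho(I)=\sum_s(1-ar(s))\dim I_s$, and therefore
$$\rho(I\cap J)+\rho(I+J)=\rho(I)+\rho(J). \tag{1}$$
Also $\rho(M)=1$.

A **top functional** of $I$ is a linear functional on $I$ that vanishes on $\operatorname{rad}I$. These form a space of dimension $\rho(I)$. They restrict to top functionals of smaller modules. We need the following case of Nakayama's lemma.

> (N) If $J\subsetneq I$ are modules, then $I$ has a nonzero top functional that vanishes on $J$ and whose kernel is a module.

Indeed, $I=J+\operatorname{rad}I$ would give $I=J+\operatorname{rad}^nI=J$ for large $n$. So $J+\operatorname{rad}I$ and $I$ differ in some component. Take a nonzero functional that vanishes on $J+\operatorname{rad}I$ and on all the other components. In particular, nonzero modules have positive rank.

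Suppose now that $u=t\theta$. For each variable $x$ of $t$ and each position $r$ of $x\theta$, put
$$e_{x,r}=\sum_{p\,:\ t|_p=x}e_{pr}.$$
Let $I(t)$ be the span of these vectors.

**Lemma 3.2.** *Let $t$ and $t'$ have $u$ as an instance. Then $I(t)$ is a module of rank $v(t)$, and $I(t\wedge t')=I(t)\cap I(t')$. Moreover, $I(t)=I(u)$ only if $t=u$ up to renaming.*

*Proof.* The vectors $e_{x,r}$ have disjoint supports, and each lies in one component. A shift sends $e_{x,r}$ to $e_{x,ri}$ or to $0$. So $I(t)$ is a module, and its radical is spanned by the $e_{x,r}$ with $r$ nonempty. Its rank is thus $v(t)$.

Give every symbol of $u$ a marked copy, treating the variables of $u$ as constants. For $\varphi\in M$, let $u^\varphi$ be $u$ with the positions in the support of $\varphi$ marked. Then $u^\varphi$ is an instance of $t$ exactly when no function position of $t$ is marked and the subterms at occurrences of the same variable are marked alike. This says that $\varphi\in I(t)$. The formula for $I(t\wedge t')$ now follows from the defining property of the meet.

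Finally, $I(u)$ is spanned by one vector for each variable of $u$, the sum over all its occurrences. If $I(t)=I(u)$, then each $x\theta$ is a variable, and $x$ occupies all its occurrences. So $\theta$ is a renaming. ∎

**Lemma 3.3.** *The intersection $U$ of a nonempty family of modules of rank at most $V$ has rank at most $2^{V-1}$.*

*Proof.* Assume $U\neq0$. All modules in this proof contain $U$. Call a module **tight** if every module properly contained in it has larger rank.

*Tight parts.* By (1), the modules of minimum rank contained in $I$ are closed under intersection. Let $I^\circ$ be the least of them. It is tight, and $\rho(I^\circ)\le\rho(I)$. It contains every tight $T\subseteq I$, because
$$\rho(T\cap I^\circ)=\rho(T)+\rho(I^\circ)-\rho(T+I^\circ)\le\rho(T).$$
In particular, $M^\circ$ contains all tight modules and is the only one of rank 1. Put
$$U_j=\Big(\bigcap\{T: T\text{ tight},\ \rho(T)\le j\}\Big)^{\circ},\qquad r_j=\rho(U_j).$$
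Then $U_1\supseteq U_2\supseteq\cdots$ and $r_1=1$. Each member $I$ of the given family contains the tight module $I^\circ$, of rank at most $V$. Hence $U_V=U$.

*Selecting few tight modules.* For each tight $T\ne M^\circ$, choose a **parent** $T'$, minimal among the tight modules that properly contain $T$. Then $\rho(T')<\rho(T)$. Apply (N) to $T\subsetneq T'$ to obtain a functional $\ell_T$. Minimality of $T'$ gives
$$T=(\ker\ell_T)^\circ. \tag{2}$$

Fix $i$. If $\rho(T')=i$, then $U_i\subseteq T'$, so $\ell_T$ restricts to a top functional of $U_i$. Go through all $T$ with $\rho(T')=i$ in order of nondecreasing rank. **Select** $T$ if its restricted functional is not in the span of those selected earlier for this $i$. Let $a_{ij}$ count the selected modules of rank $j$ with a parent of rank $i$. Then
$$\sum_j a_{ij}\le r_i. \tag{3}$$

*A recurrence.* Fix $j\ge2$. Let $Y$ be the intersection of $U_{j-1}$ with all selected modules of rank $j$. We claim that $Y^\circ$ lies in every tight $T$ of rank at most $j$.

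This is clear if $\rho(T)<j$. Otherwise let $i=\rho(T')<j$. On $U_i$, the functional $\ell_T$ is a sum of functionals $\ell_S$ with $S$ selected and $\rho(S)\le j$. The module $Y^\circ$ lies in $U_i$ and in each such $S$, so $\ell_T$ vanishes on it. Since $Y^\circ$ is tight, (2) gives $Y^\circ\subseteq T$.

It follows that $Y^\circ\subseteq U_j$. As $U_j$ is tight, $r_j\le\rho(Y^\circ)\le\rho(Y)$.

To bound $\rho(Y)$, start from $U_{j-1}$ and intersect with the selected modules one at a time. Let $X\subseteq U_{j-1}$ be the current module, and let the next module $T$ have a parent of rank $i$. Then $X+T\subseteq T'$, so $\rho(X+T)\ge i$. By (1), $\rho(X\cap T)\le\rho(X)+j-i$. Thus
$$r_j\le r_{j-1}+\sum_{i<j}(j-i)\,a_{ij}.$$

Multiply by $2^{-j}$ and sum over $j=2,\dots,V$. Use (3) and the inequality $d\,2^{-d}\le\frac12$, valid for integers $d\ge1$. This gives
$$\sum_{j=2}^{V}2^{-j}r_j\ \le\ \sum_{i=1}^{V-1}2^{-i-1}r_i+\sum_{i=1}^{V-1}2^{-i-1}r_i\ =\ \sum_{i=1}^{V-1}2^{-i}r_i .$$
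Cancelling leaves $2^{-V}r_V\le r_1/2$. ∎

*Proof of Theorem 3.1.* Put $I_i=I(t_i)$. By Lemma 3.2, $I(u)=\bigcap_iI_i$ has rank $v(u)$. Lemma 3.3 gives part 1.

For part 2, assume that $m\ge2$ and that no $t_i$ can be omitted without changing the meet. By Lemma 3.2 there is a vector $g_i$ that lies in every $I_j$ with $j\neq i$, but not in $I_i$. We may take it in a single component. The vector $g_i$ and its iterated shifts span a module of rank 1. Let $I_i'$ be the sum of this module and $I_i$. By (1), $\rho(I_i')\le V+1$.

By (N), $I_i'$ has a nonzero top functional $\ell_i$ that vanishes on $I_i$. Necessarily $\ell_i(g_i)=1$, while $\ell_i(g_j)=0$ for $j\ne i$. The module $W=\bigcap_iI_i'$ contains all the $g_j$. So the $\ell_i$ restrict to $m$ independent top functionals of $W$. Lemma 3.3 gives $m\le\rho(W)\le2^V$. ∎

**Example 3.4.** Both bounds are attained with one binary symbol $f$. For $w\in\{1,2\}^n$, let $t_{w,c}$ have $f$ at every proper prefix of $w$, the term $c$ at $w$, and distinct variables at the $n$ positions that branch off this path.

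If $n=V-1$ and $c$ is a further variable, these terms have $V$ variables each, and their meet has $2^{V-1}$. If $n=V$ and $c$ is a constant, there are $2^V$ terms with $V$ variables each. Their meet is ground, and omitting $t_{w,c}$ leaves a variable at $w$.

### 3.2 Union and Difference

A **flat** of a family $\mathcal P$ is the meet of a subfamily, possibly the empty one. The **cell** of a flat $F$ is
$$[F]-\bigcup\{[t]: t\in\mathcal P,\ F\text{ is not an instance of }t\}.$$
In an open signature, the **generic instance** $F^*$ replaces the variables of $F$ by distinct constants that do not occur in $\mathcal P$.

**Lemma 3.5.** *Let $\mathcal P$ be a $V$-bounded family of $m$ patterns of length $k$.*

1. *There are at most $(m+1)^{2^V}$ flats, and their cells cover $\mathcal H^k$.*
2. *A tuple in the cell of $F$ is an instance of $t\in\mathcal P$ if and only if $F$ is. In an open signature, $F^*$ lies in the cell of $F$.*
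3. *For fixed $V$, the flats can be listed in polynomial time. Any Boolean combination of the sets $[t]$, $t\in\mathcal P$, can be turned in polynomial time into a $2^{V-1}$-bounded description.*

*Proof.* The count follows from Theorem 3.1. A tuple lies in the cell of the meet of all members that have it as an instance. The first assertion of part 2 restates the definition. If $F^*$ is an instance of $t\in\mathcal P$, then turning the new constants back into variables shows that $F$ is one too.

Each flat is found by unifying at most $2^V$ patterns. This eliminates at most $V2^V$ variables, and each elimination at most squares the size. So the flats have polynomial size even when written out.

By part 2, a Boolean combination is the union of the cells on which it evaluates to true. The cell of $F$ is the pattern $F$ with exceptions of the form $F\wedge t$. These are flats, so they have at most $2^{V-1}$ variables. ∎

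### 3.3 Covering

In a finite signature a cell can be empty, because several exceptions may together cover a pattern. The next lemma deals with this. A ground tuple **avoids** a family if it is an instance of no member. A family **covers** if no tuple avoids it.

**Lemma 3.6.** *Fix $V$. Given a $V$-bounded family $\mathcal P$, one can in polynomial time find a tuple that avoids $\mathcal P$, or report that $\mathcal P$ covers.*

*Proof.* In an open signature, $\mathcal P$ covers if it contains a tuple of distinct variables. Otherwise a tuple of distinct new constants avoids it. So let the signature be finite, with $\kappa$ symbols.

**Case 1: all members are linear.** Meets of linear patterns are linear. Grow a random tuple from the roots downwards, choosing each symbol uniformly. Stop below the depth of all patterns concerned, and fill the open places with a constant. The result is an instance of a linear pattern with $n$ occurrences of function symbols with probability $\kappa^{-n}$.

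For linear $w$, let $\pi(w)$ be the probability that the tuple lies in $[w]$ and avoids $\mathcal P$. This event depends only on symbols above the cut-off. So $\pi(w)>0$ exactly when some ground instance of $w$ avoids $\mathcal P$. Expand
$$\prod_{t\in\mathcal P}(1-\mathbf 1_{[t]})=\sum_Fc_F\mathbf 1_{[F]}$$
one factor at a time, collecting equal flats. There are polynomially many flats, and $|c_F|\le2^{|\mathcal P|}$. Summing $c_F$ times the probability of $[w\wedge F]$ computes $\pi(w)$ exactly in polynomial time.

Start with a tuple $w$ of distinct variables. If $\pi(w)=0$, then $\mathcal P$ covers. Otherwise, suppose $w$ unifies with some $t\in\mathcal P$. It is not an instance of $t$, so it has a variable at a position where $t$ has a function symbol. Replace that variable by a symbol applied to new variables, chosen to keep $\pi(w)>0$, and repeat. Each position occurring in $\mathcal P$ is used at most once. When the process stops, every ground instance of $w$ avoids $\mathcal P$.

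**Case 2: arbitrary members.** Form three sets:

- $\mathcal P^+$ consists of all $t[p\leftarrow c]$, where $t\in\mathcal P$ has a function symbol at $p$ and $c$ is a constant;
- $\mathcal G$ consists of the ground subterms of the flats of $\mathcal P^+$;
- $\mathcal L$ consists of the linear patterns obtained from members of $\mathcal P$ by substituting elements of $\mathcal G$ for all repeated variables.

The families $\mathcal P^+$ and $\mathcal L$ are $V$-bounded, and all three sets are computable in polynomial time. If $\mathcal L$ covers, so does $\mathcal P$. Otherwise Case 1 gives a tuple $u$ that avoids $\mathcal L$. We modify it until it avoids $\mathcal P$.

Suppose $u=t\theta$ with $t\in\mathcal P$. Then $x\theta\notin\mathcal G$ for some repeated variable $x$ of $t$. Call a leaf $p$ of $u$ *pinned* if some $t'\in\mathcal P$ has a function symbol at $p$ and $u$ is an instance of $t'[p\leftarrow u|_p]$.

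Let $F$ be the meet of the members of $\mathcal P^+$ that have $u$ as an instance. It has a constant at every pinned leaf. If all leaves at or below an occurrence of $x$ were pinned, then $x\theta$ would be a ground subterm of $F$. So one such leaf $p$ is not pinned. Put $u'=u[p\leftarrow b]$, where $b$ is a ground term whose height exceeds that of $u$ by one and whose size is linear in its height.

Suppose $u'\in[t']$ with $t'\in\mathcal P$. Then $t'$ has no function symbol at $p$, since otherwise $p$ would be pinned. So $p$ lies at or below an occurrence of a variable of $t'$. This variable is not repeated: at a second occurrence, $u'$ would have a subterm of $u$, which is too short to contain $b$. Hence $u\in[t']$ too, with the same values for all repeated variables.

Thus $u'$ avoids $\mathcal L$, matches no member of $\mathcal P$ that $u$ did not match, and does not match $t$. After at most $|\mathcal P|$ rounds the tuple avoids $\mathcal P$. In the patterns that still match, the values of repeated variables never change. So every chosen $p$ is a leaf of the initial tuple, heights grow additively, and all sizes stay polynomial. ∎

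**Lemma 3.7.** *Fix $V$. Let $\beta_1,\dots,\beta_m$ be a $V$-bounded family whose members may share the variables of a list $y$ of at most $V$ parameters. Write $\beta_j(c)$ for the result of substituting a ground tuple $c$ for $y$. The set*
$$\{c:\ \beta_1(c),\dots,\beta_m(c)\text{ cover}\}$$
*can be computed in polynomial time as a union of sets $[y\theta]$, where each $\theta$ binds some parameters to ground terms.*

*Proof.* Apply Lemma 3.6 to those $\beta_j$ that contain no parameter. If they cover, every $c$ qualifies. Otherwise we obtain a tuple $b$ that avoids them.

Any qualifying $c$ then has $b\in[\beta_j(c)]$ for some $\beta_j$ that contains a parameter. Matching $\beta_j$ against $b$ determines the value of that parameter. For each $j$ where this match succeeds, substitute the value and recurse with one parameter fewer. Return the union of the results.

The recursion has depth at most $V$ and branching at most $m$. Sizes grow polynomially at each level. ∎

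### 3.4 Projection and Arbitrary Formulas

**Lemma 3.8.** *Fix $V$. From a $V$-bounded description of $S\subseteq\mathcal H^{k+1}$, one can compute in polynomial time a $2^{V-1}$-bounded description of the projection of $S$ to the first $k$ coordinates.*

*Proof.* Projection commutes with union, so consider one pattern with exceptions. Write the pattern as $(t_1(z),t_2(z,w))$. Here $t_1$ consists of the first $k$ components, $z$ lists its variables, and $w$ lists the other variables. Let the $j$-th exception substitute $\alpha_j$ for $z$ and $\beta_j$ for $w$.

Different values of the variables of a pattern give different instances. So the projection is $t_1(D)$, where
$$D=\{a:\ \text{for some }b,\ (a,b)\text{ avoids all the }(\alpha_j,\beta_j)\}.$$

We compute $D$ separately on each cell of the family $\{\alpha_j\}$. Let $F(y)$ be a flat, and let $a=F(c)$ lie in its cell. By Lemma 3.5, $a\in[\alpha_j]$ exactly when $F=\alpha_j\tau_j$ for a substitution $\tau_j$ on the variables of $\alpha_j$. For these $j$, uniqueness of matching gives
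$$(a,b)\in[(\alpha_j,\beta_j)]\iff b\in[(\beta_j\tau_j)(c)].$$
So $a\notin D$ exactly when the patterns $(\beta_j\tau_j)(c)$ cover.

Lemma 3.7, with the bound $V+2^{V-1}$, expresses this condition as $c\in\bigcup_\theta[y\theta]$. The part of $D$ in the cell is therefore the cell with the further exceptions $F\theta$. Applying the injective map $t_1$ to these patterns and exceptions gives the required description. ∎

**Theorem 3.9.** *Fix an open or finite signature and a number $q$. Given a term formula whose quantifier rank plus number of free variables is at most $q$, a description of its set of solutions can be computed in polynomial time. In particular, sentences of quantifier rank at most $q$ are decidable in polynomial time. The degree of the polynomial is at most a tower of twos of height $O(q)$.*

*Proof.* Rename bound variables apart and write $\forall$ as $\neg\exists\neg$. Each subformula defines a relation on the list of variables in scope, which has length at most $q$. An equation defines the empty set or the instances of one $q$-bounded pattern, obtained by applying its most general unifier to that list.

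Work outwards. Process each maximal block of Boolean connectives in a single application of Lemma 3.5, and each quantifier by Lemma 3.8. At most $2q+1$ such steps are nested.

A step replaces the current bound $V$ by $2^{V-1}$. It takes polynomial time, and the proofs above bound the degree by an elementary function of $V$. Composing the steps gives the stated bound. For a sentence, the result describes a subset of $\mathcal H^0$, and we test whether it contains the empty tuple. ∎

For planning we also need formulas with many free variables.

**Corollary 3.10.** *Fix an open signature and a number $q$. Consider term formulas of quantifier rank at most $q$, with at most $q$ variables in each equation and any number of free variables. Their satisfiability problem is in NP. Each satisfiable one has a solution of polynomial dag size.*

*Proof.* A *test* is a statement $\bar x\in[t]$, where $\bar x$ is a list of distinct variables. We convert the formula, in polynomial time, to a Boolean combination of tests whose patterns are bounded in terms of $q$. An equation is a test or is false.

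Inductively, consider $\exists y\,B(\chi_1,\dots,\chi_m)$, where $B$ is Boolean and each test $\chi_j$ has a $V$-bounded pattern. Once the other variables have values, each $\chi_j$ defines either no value of $y$ or the instances of a term with at most $V$ variables. For $J\subseteq\{1,\dots,m\}$, put
$$\nu_J=\exists y\bigwedge_{i\in J}\chi_i,\qquad \iota_{J,j}=\forall y\Big(\bigwedge_{i\in J}\chi_i\to\chi_j\Big).$$
The first formula says that $J$ defines a flat. In that case the second says that the generic instance of this flat satisfies $\chi_j$. By Theorem 3.1 and Lemma 3.5,
$$\exists y\,B(\chi_1,\dots,\chi_m)\iff\bigvee_{|J|\le2^V}\big(\nu_J\wedge B(\iota_{J,1},\dots,\iota_{J,m})\big).$$
Each $\nu_J$ and $\iota_{J,j}$ has bounded rank and boundedly many free variables. So Theorem 3.9 converts it to a Boolean combination of tests. There are at most $q$ levels, each of polynomial cost.

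Now guess the tests that hold in some solution. Unify them simultaneously on dags, and replace the remaining variables by distinct new constants. The resulting assignment satisfies the guessed tests. Any test that it satisfies holds for every ground instance of the unifier, and hence for the original solution. So it satisfies exactly the same tests. It is therefore a solution, which can be verified by matching. ∎

### 3.5 Complexity of the operations

We use the following standard consequence of ETH [12, 3].

> (K) There is $\delta>0$ such that, for every sufficiently large fixed $k$, the existence of a $k$-clique in an $n$-vertex graph cannot be decided in time $O(n^{\delta k})$.

(Under ETH, 3-colouring $r$ vertices has no $O(2^{cr})$ algorithm for some $c>0$. Splitting the vertices into $k$ blocks gives a $k$-clique instance with at most $k3^{\lceil r/k\rceil}$ vertices.)

Let $d_0=1$ and $d_{r+1}=2^{d_r}$.

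**Theorem 3.11.** *Assume ETH, and let the signature contain a binary symbol $f$. There is $\varepsilon>0$ such that, for all large $r$, sentences of quantifier rank $3r+2$ cannot be decided in time $O(N^{\varepsilon d_{r+1}})$.*

*Proof.* For $w\in\{1,2\}^{d_r}$ we define a formula $S_w(x,y)$ of rank $3r+1$. It says that $x$ has $f$ at all proper prefixes of $w$, and that $x|_w=y$. Start with $S_1(x,y)=\exists z\,(x=f(y,z))$ and $S_2(x,y)=\exists z\,(x=f(z,y))$.

Let $p_1,\dots,p_L$ list $\{1,2\}^{d_r}$, so that $L=d_{r+1}$. For $w=w_1\cdots w_L$, define $S_w(x,y)$ as
$$\exists z\Big[\exists b\big(S_{w_1}(x,b)\wedge S_{p_1}(z,b)\big)\wedge\bigwedge_{i=2}^{L}\exists a\exists b\big(S_{p_{i-1}}(z,a)\wedge S_{w_i}(a,b)\wedge S_{p_i}(z,b)\big)\wedge S_{p_L}(z,y)\Big].$$
The term $z$ stores the subterms met along $w$ at its positions $p_1,\dots,p_L$. The rank grows by 3.

Given a graph with $n$ vertices, encode the vertices by distinct ground terms of size $O(n)$. The sentence
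$$\exists x\bigwedge_{i\neq j}\ \bigvee_{c,c'\text{ adjacent}}\big(S_{p_i}(x,c)\wedge S_{p_j}(x,c')\big)$$
has rank $3r+2$, and size $O(n^3)$ for fixed $r$. It is true exactly when the graph has a clique of size $d_{r+1}$. Apply (K). ∎

## 4. PSIPLAN Representation with function symbols

In this section the signature is open, as in [1].

### 4.1 States of Knowledge

A **state of knowledge** (SOK) is a pair $s=(\mathcal A,\Psi)$, consisting of a finite set of ground atoms and a finite set of ψ-forms. Let $c$ be a ground negative clause. Consider the world whose true atoms are those of $\mathcal A$ and those of $c$. It shows that
$$s\models c\iff\text{some clause of }\Psi\text{ has each of its atoms in }\mathcal A\text{ or in }c. \tag{4}$$
Similarly, a consistent SOK entails an atom only if it lies in $\mathcal A$. We call $s$ **saturated** if it is consistent and every negative clause that it entails contains a clause of $\Psi$.

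**Lemma 4.1.** *In time $N^{O(C)}$ one can detect that $s$ is inconsistent, or compute an equivalent saturated SOK with the same bounds $C$ and $V$.*

*Proof.* We use unit resolution, as in [1]. Take a ψ-form, a subset of its literals, and an assignment of atoms of $\mathcal A$ to these literals. If the main clause matches the assignment, instantiate it accordingly. Do the same for each exception clause, dropping those that do not match. Then delete the chosen literals.

The result denotes exactly the corresponding resolvents, and it has no new variables. An empty main clause without exceptions shows inconsistency. If none arises, add all results with a nonempty main clause, over all choices. By (4), the new SOK is saturated. ∎

### 4.2 Entailment

**Theorem 4.2.** *For fixed $C$, the entailment $s\models\psi$ is decidable in time $N^{O(2^V)}$, even if terms are given as dags. The constant in the exponent depends only on $C$.*

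*Proof.* An inconsistent SOK entails everything, so by Lemma 4.1 we may assume that $s$ is saturated. Let $\psi$ have $k$ literals. The clause of a tuple $(A_1,\dots,A_k)$ is entailed exactly when, for some $\psi'\in\Psi$ with $l$ literals and some map $\eta:\{1,\dots,l\}\to\{1,\dots,k\}$, the tuple
$$A_\eta=(A_{\eta(1)},\dots,A_{\eta(l)})$$
is denoted by $\psi'$.

Treat predicate symbols as function symbols. For a main or exception clause $D$ of $\psi'$, the condition $A_\eta\in[D]$ is unsatisfiable or defines one pattern of length $k$. To obtain it, unify the components of $D$ that $\eta$ sends to the same place, and fill the unused places with new variables. This pattern has at most $V+C$ variables.

The counterexamples to $s\models\psi$ thus form a Boolean combination of $N^{O(1)}$ patterns, including those of $\psi$. This family is $(V+C)$-bounded. Suppose a counterexample lies in the cell of $F$. Then $F$ is an instance of $\mathcal M(\psi)$ and generalizes a tuple of atoms, so $F^*$ is also a tuple of atoms. By Lemma 3.5, it too is a counterexample.

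It therefore suffices to test those generic instances that are tuples of atoms, for all meets of at most $2^{V+C}$ patterns. On dags, each test takes time polynomial in $N$ and $2^V$. ∎

**Theorem 4.3.** *Assume ETH. There is $\varepsilon>0$ such that, for all large $V$, entailment cannot be decided in time $O(N^{\varepsilon2^V})$. This holds with constants and one binary function symbol, even if every main clause is $\neg P(x)$.*

*Proof.* Take the vertices of a graph as constants. We use the terms $t_{w,c}$ of Example 3.4 with $w\in\{1,2\}^V$. For all $w\ne w'$ and all vertices $c$, let $\Psi$ contain
$$\psi_w=[\neg P(x)\text{ except }\{x=t_{w,d}\}\text{ for all vertices }d],$$
$$\psi_{w,w',c}=[\neg P(x)\text{ except }\{x=t_{w,d}\}\text{ for }d\neq c,\ \ \{x=t_{w',d}\}\text{ for }d\text{ adjacent to }c].$$

A clause $\neg P(u)$ fails to be entailed exactly when it is an exception of every form. This means that $u$ is a complete binary tree of depth $V$ whose leaves are pairwise adjacent vertices. So $\Psi\not\models[\neg P(x)]$ exactly when the graph has a clique of size $2^V$. For fixed $V$ the input has size $O(n^3)$. Apply (K). ∎

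For e-difference, the same exponent is needed without any hypothesis. The clauses of $[\neg P(x)]$ not entailed by the forms $\psi_w$ number exactly $n^{2^V}$. A nonempty ψ-form with a variable has infinitely many generic instances, so this e-difference needs $n^{2^V}$ ψ-forms.

### 4.3 SOK Update

A ground action makes a finite set $E^+$ of atoms true and a disjoint finite set $E^-$ false. Put $E=E^+\cup E^-$. The update rule of [1] carries over as follows.

1. Whenever an atom of a main clause matches an atom of $E$, add the matching substitution as an exception.
2. Replace $\mathcal A$ by $(\mathcal A-E^-)\cup E^+$.
3. Add $[\neg e]$ for each $e\in E^-$.

**Theorem 4.4.** *If $s$ is saturated, so is the updated SOK $s'$. Its models are exactly the results of the action in the models of $s$. The bounds $C$ and $V$ are preserved. A sequence of updates takes time polynomial in the total size of $s$ and the actions.*

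*Proof.* The argument on ground clauses follows [1]. Step 1 removes exactly the clauses that mention $E$. So every successor of a model of $s$ satisfies $s'$, and $s'$ is consistent.

Conversely, let $w'$ satisfy $s'$. Let $w$ agree with $w'$ outside $E$, and make an atom of $E$ true exactly when it lies in $\mathcal A$. Then $w$ satisfies $\mathcal A$ and has successor $w'$. Suppose $w$ falsifies a clause $d$ of $\Psi$. The atoms of $d$ in $E$ then belong to $\mathcal A$, so $s$ entails the rest of $d$. By saturation, the rest contains a clause of $\Psi$. That clause survives the update and is false in $w'$, a contradiction.

Next let $s'\models c$, and take a clause $d$ of $s'$ as in (4). If $d$ was added in step 3, it lies in $c$. Otherwise $d$ does not mention $E$. Then (4) shows that $s$ entails the part of $c$ outside $E$, and this part contains a surviving clause of $\Psi$. So $s'$ is saturated.

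Main clauses never change. Each pair of a main literal and an effect adds at most one exception, which binds variables to ground terms. This gives the remaining claims. ∎

### 4.4 Knowledge Goals

A **knowledge formula** is a first-order formula built from equations and from atomic formulas $K(A)$ and $K(\neg A_1\vee\dots\vee\neg A_k)$, with $k\le C$. The atoms may contain variables. Given ground values for them, $K(p)$ holds when the SOK entails $p$. Question (b) of the introduction asks for the solutions of
$$\neg\big(K(Public(x))\wedge K(Exec(x))\big)\wedge\neg K(\neg Public(x)\vee\neg Exec(x)).$$
The statement that there are none is a local closed world statement in the sense of [8].

**Theorem 4.5.** *Fix $C$, $V$ and $q$. Given a consistent SOK and a knowledge formula whose rank plus number of free variables is at most $q$, a description of the solutions is computable in polynomial time. For fixed $C$ and $V$, images and e-differences are computable in polynomial time as finite sets of ψ-forms, possibly with a larger bound on variables.*

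*Proof.* Saturate the SOK and eliminate $K$, in the manner of Levesque [14]. An equation between atoms abbreviates equations between their arguments, or falsity if the predicates differ.

Replace $K(A)$ by $\bigvee_{e\in\mathcal A}A=e$. Replace $K(\neg A_1\vee\dots\vee\neg A_k)$ by the Boolean combination of conditions $A_\eta\in[D]$ from the proof of Theorem 4.2. Each condition is a conjunction of equations under at most $V$ existential quantifiers. Now apply Theorem 3.9.

For the image on $\psi$, ask for the values of its variables that match no exception and satisfy $K(\mathcal M(\psi))$. Substitute the resulting description into the main clause. For the e-difference, negate $K$. ∎

### 4.5 Planning Problem

An **action schema** has parameters, a knowledge formula as its precondition, and a list of literals over the parameters as its effects. If an instance both adds and deletes an atom, the addition prevails. A **plan** is a sequence of ground instances in which each precondition holds in the current SOK, and the goal, a knowledge sentence, holds at the end.

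Atoms and ψ-forms are special cases of such conditions. A ψ-form says that each instance of its main clause is an exception or is known, which takes rank at most $2V$. For these conditions, Theorem 4.4 shows that plans are the solution plans of [1].

**Theorem 4.6.** *Fix $C$, $V$ and $q$. Consider planning problems with a consistent initial SOK, in which preconditions and goal have rank at most $q$, and each of their atomic formulas and each effect has at most $q$ variables, parameters included. Deciding whether there is a plan with at most $L$ steps, for $L$ given in unary, is NP-complete. No bound is placed on the terms in the plan.*

*Proof.* Saturate the initial SOK. Guess a sequence of at most $L$ schemas, and give each step its own parameters. Let $Add_n(A)$ say that the last effect on $A$ in the first $n$ steps is an addition. Define $Del_n(A)$ likewise for deletion. Both are Boolean combinations, of polynomial size, of equations between $A$ and effects.

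Write $K_n$ for knowledge after $n$ steps. By Theorem 4.4 the SOK is then saturated. Its clauses are the initial clauses with no affected atom, and the unit clauses for atoms whose last effect was a deletion. So $K_n(A)$ is equivalent to
$$Add_n(A)\vee\big(\neg Del_n(A)\wedge K_0(A)\big),$$
and $K_n(\neg A_1\vee\dots\vee\neg A_k)$ is equivalent to
$$\bigvee_iDel_n(A_i)\ \vee\bigvee_{\emptyset\neq S\subseteq\{1,\dots,k\}}\Big(K_0\big(\bigvee_{i\in S}\neg A_i\big)\wedge\bigwedge_{i\in S}\neg\big(Add_n(A_i)\vee Del_n(A_i)\big)\Big).$$

Eliminate $K_0$ as in Theorem 4.5. The statement that the sequence is a plan becomes a term formula of polynomial size, with the parameters as free variables. Its rank is at most $q+V$, and each equation has at most $2q+V$ variables. Corollary 3.10 gives membership in NP.

For hardness, reduce from Set Cover. Each set gives an action without preconditions that adds one atom for each of its elements. The goal is to know all the atoms. ∎

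## 5. Related Work

### 5.1 Representations for open worlds

The language of ψ-forms, saturation, and update by adding exceptions are due to Babaian and Schmolze [1], who also use generic instances. Local closed world reasoning is due to Etzioni, Golden and Weld [8].

Liu and Lakemeyer [15] study first-order progression for more general actions and knowledge bases. Claßen and Liu [4] bound its size and show that certain decidable fragments are closed under it. The language here is narrower in its clauses and effects. In exchange it admits constructors of any arity and has complete polynomial entailment for fixed $C$ and $V$.

The use of large terms to escape nonlinear exceptions goes back to Lassez and Marriott [13]. Lemma 3.6 adds a polynomial set $\mathcal G$ outside which this escape is always possible.

### 5.2 Complexity

Theorem 3.9 is an analogue for terms of Collins's theorem that the theory of the real field is polynomial for a fixed number of quantified variables [6]. Such a bound does not follow from decidability. Presburger arithmetic is elementary, yet it is NP-hard with two quantified variables [23]. The elimination step in Corollary 3.10 follows the test point method of Weispfenning [25].

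Theorem 3.1 has a counterpart for cuts in directed graphs, which suggested its proof. Tight modules play the role of Marx's important separators [18]. Part 2 corresponds to the anti-isolation lemma (see [20]). Razgon [21] proved an exponential bound with base 2 on the union of small important separators. Hoppenworth, Saranurak and Wang [11] proved the anti-isolation lemma with the sharp bound $2^k$.

A cut records which part of a graph is reachable. A pattern with repeated variables also imposes equalities between subterms, and these propagate under unification. Passing to modules accounts for them. The modular law (1) is a finite-dimensional form of the classical rank formula for free ideal rings [5].

## 6. Conclusions

Function symbols break the argument by which function-free exceptions are tractable, since instantiation no longer reduces the number of variables. Theorem 3.1 supplies a replacement, with two consequences.

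- Over an open or finite signature, every fixed quantifier rank of the theory of finite terms is decidable in polynomial time.
- Over an open signature, PSIPLAN extends to free constructors. Under the stated bounds it has polynomial entailment, exact update, polynomial knowledge queries, and NP-complete polynomial-length planning.

The degrees of these polynomials grow quickly, and Theorems 3.11 and 4.3 show that under ETH this cannot be avoided. The results do not cover conditional effects, functions whose values are unknown to the agent, or constructors subject to equations such as associativity.
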